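\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\mc}{\mathcal}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\ce}{c_{\mathsf{e}}}
\newcommand{\cd}{c_{\mathsf{d}}}

\begin{document}
\title{Extreme Non-Additivity of the\\ Mismatched Distortion-Rate Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the encoder and the decoder share the same distortion function, independent sources can be compressed separately without loss. We ask whether this remains true in Lapidoth's mismatched problem, and we show that it can fail to the largest possible extent. For every $k$, we construct $k$ problems over finite alphabets such that, for all $\sR$, one message of rate $\sR$ serves them almost as well as $k$ messages of rate $\sR$ each. We then take an arbitrary finite-alphabet problem and a price per bit, and we determine the least marginal cost of adding this problem to an independent one. The answer is a single-letter expression in which the test channel is a random utility choice rule. Its auxiliary alphabet is finite, but we do not bound its cardinality. A problem is additive with all others exactly when its own optimal cost equals this expression. Both results rest on a converse for a family of specially designed problems in which, at a given price per bit, block codes gain almost nothing over entropy-coded scalar rules.
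\end{abstract}

\section{Introduction}

In the problem introduced by Lapidoth in \cite{Lapidoth97}, the decoder fixes a codebook, the encoder picks the codeword that minimizes its own cost, and the result is judged by another cost. Le~Treust and Tomala treat it in \cite{LT25} as a Stackelberg game. They point out that without a rate constraint, it becomes the problem of linking decisions of Jackson and Sonnenschein \cite{JS07}, where many copies of one decision problem are tied together.

This viewpoint suggests a question. Suppose that the encoder and the decoder face several \emph{different} problems, with independent sources and with costs that add up. Is there anything to gain from linking them? Without mismatch the answer is no, since Shannon showed in \cite{Shannon59} that it is optimal to split the rate and to code each source separately. Without a rate constraint the answer is also no, by Proposition~\ref{prop:bounds} below. The question concerns the case where both are present.

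Parallel sources already appear in \cite{Lapidoth97}, and Kanabar and Scarlett return to them in \cite{KS24}, see also the survey \cite{Survey20}. In that example, a product codebook outperforms an unstructured random one and attains the matched limit, so separate coding is optimal. A converse bound is given in \cite{LT24}, and a general single-letter formula is announced in \cite{LT25}. Our proofs use neither. We know of no earlier example in which joint coding beats optimal separate coding. For channels, the zero-error capacity is a special case of the mismatch capacity \cite{CN95}, and Haemers \cite{Haemers79} and Alon \cite{Alon98} showed by algebraic methods that it is not additive. The largest contribution that a quantum channel can make next to another one is studied in \cite{SSW08}, and in \cite{WY16} under the name of potential capacity. We borrow this notion.

We prove two results. First, for each $k$ there are $k$ problems for which separate coding needs almost $k$ times the rate of joint coding, and no larger factor is possible. Second, for every finite-alphabet problem, the analogue of the potential capacity has a single-letter expression, for which we give no cardinality bound. This characterizes the problems that never gain from being linked.

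The joint code behind the first result is simple: the encoder essentially sends the sum of the $k$ source symbols. For each problem, the other sources act as random prices on the messages, which the encoder sees and the decoder does not. The difficulty is to show that a problem cannot obtain the same service from its own copies, whatever the block length. We ensure this by adding rare source symbols that reveal any use of prices outside a prescribed finite set. We then show that the prices which remain can be predicted from side information of vanishing rate, so that they amount to time-sharing.

\section{System Model}

A \emph{problem} $\Pi=(\PP_U,\ce,\cd)$ consists of a distribution $\PP_U$ with full support on a finite set $\mc U$, a finite output set $\mc V$, and cost functions $\ce,\cd:\mc U\times\mc V\to\R$ for the encoder and the decoder. The source $U^n$ is i.i.d. We write $\Delta(\mc V)$ for the probability simplex, $e_v$ for its vertices, and $c(u,x)=\sum_v x(v)c(u,v)$ for $x\in\Delta(\mc V)$. Logarithms are in base two. The first definition is that of \cite{LT25}.

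\begin{definition}
At rate $\sR\geq0$ and length $n$, an encoding and a decoding function are maps
\begin{align*}
\sigma:\mc U^n\to\Delta\big(\{1,\ldots,2^{\lfloor n\sR\rfloor}\}\big),\qquad
\tau:\{1,\ldots,2^{\lfloor n\sR\rfloor}\}\to\Delta(\mc V^n).
\end{align*}
Let $\ce^n(\sigma,\tau)=\frac1n\sum_t\E[\ce(U_t,V_t)]$, define $\cd^n$ likewise, and let $\mathsf{BR}_{\mathsf e}(\tau)$ be the set of minimizers of $\ce^n(\cdot,\tau)$. The mismatched distortion-rate function is
\begin{align}
C^\star_\Pi(\sR)=\inf_{n\geq1}\;\inf_\tau\;\max_{\sigma\in\mathsf{BR}_{\mathsf e}(\tau)}\cd^n(\sigma,\tau).
\end{align}
\end{definition}

\begin{definition}
The product $\Pi_1\otimes\cdots\otimes\Pi_k$ has independent sources $(U_1,\ldots,U_k)$ and outputs $(V_1,\ldots,V_k)$. The cost of each player is the sum of its $k$ costs.
\end{definition}

\begin{proposition}\label{prop:bounds}
For all problems $\Pi_1,\ldots,\Pi_k$ and all $\sR\geq0$,
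\begin{align}
\sum_{i=1}^k C^\star_{\Pi_i}(\sR)\;\leq\;C^\star_{\Pi_1\otimes\cdots\otimes\Pi_k}(\sR)\;\leq\;\inf_{\sR_1+\cdots+\sR_k\leq\sR}\;\sum_{i=1}^kC^\star_{\Pi_i}(\sR_i).\label{eq:bounds}
\end{align}
For identical problems, $C^\star_{\Pi^{\otimes k}}(k\sR)=k\,C^\star_\Pi(\sR)$.
\end{proposition}

The upper bound is separate coding. The lower bound grants the whole rate to every problem. Our first result is that the lower bound can be approached at all rates at once.

\begin{theorem}\label{theo:extreme}
For all $k\geq2$ and $\varepsilon>0$, there exist problems $\Pi_1,\ldots,\Pi_k$ and $r>0$ such that, for all $\sR\geq0$ and all $i$,
\begin{align}
\Big|C^\star_{\Pi_i}(\sR)-\Big(1-\frac{\sR}{r}\Big)^+\Big|\leq\varepsilon,\qquad
\Big|C^\star_{\Pi_1\otimes\cdots\otimes\Pi_k}(\sR)-k\Big(1-\frac{\sR}{r}\Big)^+\Big|\leq\varepsilon.
\end{align}
\end{theorem}

At rate $r$, joint coding brings the total cost from about $k$ to about $0$. Separate coding only brings it to about $k-1$, and needs a rate of about $kr$ to catch up. These problems have rare source symbols, and their decoder costs take large values of both signs. The constants come from a compactness argument and are not explicit.

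Additivity is conveniently expressed by charging a price $\lambda>0$ per bit. We define
\begin{align}
J_\lambda(\Pi)=\inf_{\sR\geq0}\big\{\lambda\sR+C^\star_\Pi(\sR)\big\}.
\end{align}
By Proposition~\ref{prop:bounds}, the map $a\mapsto J_\lambda(\Pi_1^{\otimes a_1}\otimes\cdots\otimes\Pi_k^{\otimes a_k})$ is subadditive and homogeneous on $\N^k\setminus\{0\}$. Without mismatch it is linear. With mismatch it can have essentially any convex shape.

\begin{corollary}\label{cor:shape}
Let $\varphi:\R_+^k\to\R$ be continuous, convex and positively homogeneous, and let $\varepsilon>0$. There exist $\lambda>0$ and problems $\Pi_1,\ldots,\Pi_k$ such that, for all $a\in\N^k\setminus\{0\}$,
\begin{align}
\big|J_\lambda(\Pi_1^{\otimes a_1}\otimes\cdots\otimes\Pi_k^{\otimes a_k})-\varphi(a)\big|\leq\varepsilon\,(a_1+\cdots+a_k).
\end{align}
\end{corollary}

We next determine how much a given problem can gain from a partner.

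\begin{definition}
The set $\mathbb S(\Pi)$ of \emph{random utility distributions} contains the distributions $\PP_U\QQ_{W|U}\QQ_{V|W}$, with $\mc W$ finite, that are obtained as follows. A random vector $S\in\R^{\mc W}$ takes finitely many values and is independent of $U$. Almost surely, $W$ is the unique minimizer of
\begin{align}
w\;\mapsto\;S(w)+\sum_v\QQ_{V|W}(v|w)\,\ce(U,v).
\end{align}
\end{definition}

\begin{theorem}\label{theo:potential}
For every problem $\Pi$ and every $\lambda>0$,
\begin{align}
\inf_{\Pi'}\Big\{J_\lambda(\Pi\otimes\Pi')-J_\lambda(\Pi')\Big\}
=\inf_{\mathbb S(\Pi)}\Big\{\lambda I(U;W)+\E[\cd(U,V)]\Big\},\label{eq:potential}
\end{align}
where $\Pi'$ ranges over all problems. In particular, $J_\lambda(\Pi\otimes\Pi')=J_\lambda(\Pi)+J_\lambda(\Pi')$ for all $\Pi'$ if and only if $J_\lambda(\Pi)$ equals the right-hand side of \eqref{eq:potential}.
\end{theorem}

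The last assertion follows from \eqref{eq:potential} and subadditivity. Its condition holds when $\ce=\cd$, because $J_\lambda(\Pi)$ is then the infimum of the same expression over all test channels. A matched problem is therefore additive with every partner, even a mismatched one.

For comparison, consider the compatible distributions of \cite{LT25}. When the multiplier of the rate constraint is positive, they are logit choice rules, which correspond to Gumbel noise in $S$ \cite{McFadden74}. In \eqref{eq:potential}, the law of the noise is free.

\section{Proof of Theorem~\ref{theo:extreme}}

\subsection{Priced codes}

A \emph{priced code} of length $n$ consists of a finite message set, lotteries $x_t(m)\in\Delta(\mc V)$ and prices $p(m)\in\R$, such that
\begin{align}
m\;\mapsto\;p(m)+\sum_{t=1}^n\ce(u_t,x_t(m))\label{eq:priced}
\end{align}
has a unique minimizer for every $u^n$. We denote by $M$ the minimizer at $U^n$, and we set $X_t=x_t(M)$. The \emph{rate} of the code is $H(M)/n$, which is at most $H(U)$. Its \emph{cost} is $\frac1n\sum_t\E[\cd(U_t,X_t)]$. The next lemma adapts the known fact that quotas can replace transfers \cite{JS07,MMY10}.

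\begin{lemma}\label{lemma:priced}
$C^\star_\Pi(\sR)$ is the infimum of the costs of the priced codes of rate at most $\sR$.
\end{lemma}

\begin{IEEEproof}
Given $\tau$, let $x_t(m)$ be the $t$-th marginal of $\tau(\cdot|m)$, and let $p(m)=\delta m$. For small $\delta>0$, the unique minimizer of \eqref{eq:priced} is the encoder's optimal message of lowest index. This is a best response. We obtain a priced code with at most $2^{n\sR}$ messages, whose cost is at most $\max_{\sigma\in\mathsf{BR}_{\mathsf e}(\tau)}\cd^n(\sigma,\tau)$.

Conversely, take a priced code with $H(M)\leq n\sR$. If $\sR=0$, then $M$ is constant and the claim is clear, so let $\sR>0$. Apply the code to $N$ independent blocks, and let $\hat\nu$ be the type of the resulting sequence $M^N$. Choose types $\nu_N$ that converge to the law of $M$. The codebook consists of all message sequences of type $\nu_N$, decoded block by block. It has at most $2^{N(H(M)+o(1))}$ elements. It thus fits at rate $\sR$ once we append $o(N)$ positions with a fixed output. Surplus messages repeat a codeword.

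All codewords have the same total price. A best response therefore minimizes the sum over the blocks of the excess of \eqref{eq:priced} over its minimum. This excess is zero at the minimizer, and otherwise lies in a fixed interval $[\rho_0,\rho_1]$ with $\rho_0>0$. Some codeword differs from $M^N$ in at most $N\|\hat\nu-\nu_N\|_1$ blocks. Hence every best response differs from $M^N$ in at most $(\rho_1/\rho_0)N\|\hat\nu-\nu_N\|_1$ blocks. The expectation of this number is $o(N)$, so the decoder's cost converges to the cost of the priced code.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:bounds}]
Take $\tau$ for the product, and the associated priced code with at most $2^{n\sR}$ messages. Fix the source sequences of all problems but the $i$-th, and include the encoder's costs for those problems in the prices. This gives a priced code for $\Pi_i$ of rate at most $\sR$, whose cost is at least $C^\star_{\Pi_i}(\sR)$. Averaging and summing over $i$ yields the lower bound.

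For the upper bound, repeat priced codes for the $\Pi_i$ up to a common length and use them in parallel. Rates and costs add up. Finally, a priced code of length $n$ for $\Pi^{\otimes k}$ amounts to one of length $kn$ for $\Pi$, and any priced code for $\Pi$ can be repeated $k$ times.
\end{IEEEproof}

\subsection{Problems that reward entropy}

Let $\mc W$ be a finite set with $|\mc W|\geq2$. When $\theta\in\R^{\mc W}$ has a unique smallest coordinate, we denote its index by $f(\theta)$. A non-empty finite set $B\subset\R^{\mc W}$ is \emph{generic} if, for $j\in\{2,3\}$, for all distinct $w_1,\ldots,w_j$ and all $b_1,\ldots,b_j\in B$ that are not all equal,
\begin{align}
\sum_{l=1}^j\big(b_l(w_l)-b_{l-1}(w_l)\big)\neq0,\qquad\text{where }b_0=b_j.\label{eq:generic}
\end{align}
A vector $\theta$ is \emph{regular} if $f(\theta+b)$ is defined for all $b\in B$.

\begin{lemma}\label{lemma:key}
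Let $B$ be generic, let $\mu$ be a distribution on finitely many regular vectors, and let $\delta\in(0,1)$. There is a problem $\Pi$ with output set $\mc W$, in which all the vectors $\theta_u=\ce(u,\cdot)$ are regular, such that:
\begin{enumerate}
\item[(a)] for some set $\mc U_0\subset\mc U$ of probability at least $1-\delta$, the law of $\theta_U$ given $U\in\mc U_0$ is $\mu$;
\item[(b)] $\E[\cd(U,w)]=0$ for all $w\in\mc W$, and $\E[\cd(U,f(\theta_U+b))]=-H(f(\theta_U+b))$ for all $b\in B$;
\item[(c)] $C^\star_\Pi(\sR)\geq-\min\{\sR,H(\mu)\}-\delta$ for all $\sR\geq0$.
\end{enumerate}
Moreover, each $\theta_u$ with $u\notin\mc U_0$ may be chosen freely in a non-empty open set.
\end{lemma}

Lemma~\ref{lemma:key} is proved in Sec.~\ref{sec:key}. By (b), a scalar rule with prices in $B$ earns exactly its entropy. By (c), no block code earns much more than its rate.

\subsection{Linking $k$ such problems}

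\begin{lemma}\label{lemma:link}
Let $\Theta_1,\ldots,\Theta_k\in\R^{\mc W}$, $k\geq2$, be independent random vectors with finitely many values, such that $W=f(\Theta_1+\cdots+\Theta_k)$ is always defined. For every $\varepsilon>0$, there are problems $\Pi_1,\ldots,\Pi_k$ with output set $\mc W$, in which constant outputs have expected decoder cost zero, such that
\begin{align}
C^\star_{\Pi_i}(\sR)\geq-\min\{\sR,H(\Theta_i)\}-\varepsilon\qquad\text{for all }i\text{ and }\sR.\label{eq:linkLower}
\end{align}
Their product has a priced code of length one, with rate at most $H(W)+\varepsilon$ and cost at most
\begin{align}
-\sum_{i=1}^kH\big(W\,\big|\,(\Theta_j)_{j\neq i}\big)+\varepsilon.\label{eq:linkCost}
\end{align}
\end{lemma}

\begin{IEEEproof}
A small perturbation of the values of the $\Theta_i$ changes neither $W$ nor the entropies. We may thus assume that all coordinates of all these values are linearly independent over $\mathbb Q$.

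We construct $\Pi_1,\ldots,\Pi_k$ in this order. Let $U_j$ be the source of $\Pi_j$, and let $\Theta'_j$ be the encoder's cost vector at $U_j$. At step $i$, let $B_i$ be the support of the independent sum
\begin{align*}
\textstyle\sum_{j<i}\Theta'_j+\sum_{j>i}\Theta_j.
\end{align*}
We apply Lemma~\ref{lemma:key} to $B_i$, to the law of $\Theta_i$, and to some $\delta_i\leq\varepsilon$. We choose the new vectors $\theta_u$ so as to preserve linear independence over $\mathbb Q$. This independence guarantees the hypotheses of the lemma. Indeed, if $b_l\neq b_{l-1}$, the $l$-th term of \eqref{eq:generic} is a non-trivial integer combination of $w_l$-coordinates, and the other terms involve other coordinates. So $B_i$ is generic. Likewise, no sum of $k$ vectors, one per problem, has two equal coordinates. Property (c) gives \eqref{eq:linkLower}.

The joint code has message set $\mc W$ and zero prices, and message $w$ produces the outputs $(w,\ldots,w)$. The encoder selects $W'=f(\sum_j\Theta'_j)$. Let $E_j$ be the event that $U_j$ lies in the set $\mc U_0$ of $\Pi_j$. Given $\bigcap_jE_j$, the message $W'$ has the law of $W$. Hence $H(W')\leq H(W)+\varepsilon$ when the $\delta_j$ are small.

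We evaluate the decoder's cost $c_{\mathsf d,i}$ of $\Pi_i$ conditionally on the other sources. Let $b=\sum_{j\neq i}\Theta'_j$. If $E_j$ holds for all $j>i$, then $b\in B_i$. By (a), (b) and the concavity of entropy, the conditional cost is then
\begin{align*}
-H(f(\Theta'_i+b))\leq-(1-\delta_i)H(f(\Theta_i+b))\leq0,
\end{align*}
where the entropies are computed for fixed $b$. Given $\bigcap_{j\neq i}E_j$, the vector $b$ has the law of $\sum_{j\neq i}\Theta_j$. Therefore
\begin{align}
\E[c_{\mathsf d,i}(U_i,W')]\leq-\prod_{j=1}^k(1-\delta_j)\cdot H\big(W\,\big|\,(\Theta_j)_{j\neq i}\big)+\|c_{\mathsf d,i}\|_\infty\sum_{j>i}\delta_j.
\end{align}
Each $\delta_j$ is chosen after the functions $c_{\mathsf d,i}$ with $i<j$ have been fixed. Taking them small enough in succession gives \eqref{eq:linkCost}.
\end{IEEEproof}

\subsection{Sending the sum}

Let $\xi_1,\ldots,\xi_k$ be independent and uniform on $\{1,\ldots,N\}$, with $N\geq2$, and let $r=\log N$. We take $\mc W=\{1,\ldots,kN\}$ and
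\begin{align}
\Theta_i(w)=w^2/k-2\xi_iw.
\end{align}
Then $W=\xi_1+\cdots+\xi_k$, so that
\begin{align}
H\big(W\,\big|\,(\Theta_j)_{j\neq i}\big)=H(\Theta_i)=r,\qquad H(W)\leq r+\log k.
\end{align}
We apply Lemma~\ref{lemma:link} with tolerance $1$. The joint code has rate at most $r'=r+\log k+1$ and cost at most $-(kr-1)$. Time-sharing it with a constant output shows that the distortion-rate function of the product is at most $-(kr-1)\min\{\sR/r',1\}$. After replacing each $c_{\mathsf d,i}$ by $1+c_{\mathsf d,i}/r$, we have
\begin{align}
C^\star_{\Pi_i}(\sR)\geq\Big(1-\frac{\sR}{r}\Big)^+-\frac1r,\qquad
C^\star_{\Pi_1\otimes\cdots\otimes\Pi_k}(\sR)\leq k-\frac{kr-1}{r'}\min\Big\{\frac{\sR}{r},1\Big\}.
\end{align}
As $N\to\infty$, we have $(kr-1)/r'\to k$, so the second bound is $k(1-\sR/r)^++o(1)$, uniformly in $\sR$. The lower bound of \eqref{eq:bounds} then forces all these inequalities to be tight up to $o(1)$. Theorem~\ref{theo:extreme} follows by taking $N$ large.

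The joint code uses no lotteries, and the proofs of Lemma~\ref{lemma:priced} and Proposition~\ref{prop:bounds} apply unchanged to deterministic outputs. Theorem~\ref{theo:extreme} thus also holds when $\tau$ must be deterministic.

Additivity already fails for two problems with binary outputs. Take fair bits $\xi_1,\xi_2$, $\mc W=\{0,1\}$ and $\Theta_i(w)=w(3/4-\xi_i)$. Then $W=\xi_1\xi_2$ has entropy less than $0.82$, while each conditional entropy in \eqref{eq:linkCost} is $1/2$. Lemma~\ref{lemma:link} gives $J_1(\Pi_1)+J_1(\Pi_2)\geq-2\varepsilon$ and $J_1(\Pi_1\otimes\Pi_2)\leq-0.18+2\varepsilon$.

\subsection{Proof of Corollary~\ref{cor:shape}}

On the simplex, $\varphi$ is a uniform limit of maxima of finitely many linear forms with rational coefficients. Adding a constant $s$ to each decoder cost adds $s\sum_ia_i$ to $J_\lambda$. Multiplying $\lambda$ and the decoder costs by $s>0$ multiplies $J_\lambda$ by $s$. It is thus enough to treat $\varphi(a)=\max_{j\leq q}n_j$, where $q\geq2$, $n_j=\sum_id_{ji}a_i$, and the $d_{ji}$ are positive integers.

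Take $\Pi'_1,\ldots,\Pi'_q$ and $r$ from Theorem~\ref{theo:extreme}, with tolerance $\varepsilon'$. Let $\lambda=1/r$ and $\Pi_i=\bigotimes_j(\Pi'_j)^{\otimes d_{ji}}$. The problem to be evaluated is $\Pi=\bigotimes_j(\Pi'_j)^{\otimes n_j}$. With $\bar n=\max_jn_j$, Proposition~\ref{prop:bounds} gives
\begin{align*}
\lambda\sR+C^\star_\Pi(\sR)\geq\frac{\sR}{r}+\sum_j\Big(n_j-\frac{\sR}{r}\Big)^+-q\bar n\varepsilon'\geq\bar n-q\bar n\varepsilon'.
\end{align*}
For the other direction, add $\bar n-n_j$ copies of each $\Pi'_j$ to $\Pi$. The result is $(\bigotimes_j\Pi'_j)^{\otimes\bar n}$, whose value at rate $\bar nr$ is at most $\bar n\varepsilon'$. Each added copy has value at least $-\varepsilon'$. The lower bound of \eqref{eq:bounds} then gives $C^\star_\Pi(\bar nr)\leq(q+1)\bar n\varepsilon'$. Hence $|J_\lambda(\Pi)-\bar n|\leq(q+1)\bar n\varepsilon'$. Since $\bar n\leq(\max_{j,i}d_{ji})\sum_ia_i$, a small $\varepsilon'$ proves the corollary.

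\section{Proof of Theorem~\ref{theo:potential}}

By Lemma~\ref{lemma:priced}, $J_\lambda$ is the infimum of $\lambda\cdot\text{rate}+\text{cost}$ over the priced codes. We denote by $\underline J$ the right-hand side of \eqref{eq:potential}.

\subsection{Converse}

Take a priced code for $\Pi\otimes\Pi'$, with sources $U^n,U'^n$ and marginal lotteries $x_t(m),x'_t(m)$. Since $U^n$ is i.i.d.,
\begin{align}
H(M)=I(U^n;M)+H(M|U^n)\geq\sum_{t=1}^nI(U_t;M)+H(M|U^n).\label{eq:split}
\end{align}
For each $t$, we identify $W=M$, $\QQ_{V|W}(\cdot|m)=x_t(m)$ and
\begin{align*}
S(m)=p(m)+\sum_{s\neq t}\ce(U_s,x_s(m))+\sum_{s=1}^n\ce'(U'_s,x'_s(m)).
\end{align*}
The vector $S$ is independent of $U_t$, so this defines an element of $\mathbb S(\Pi)$. Thus
\begin{align}
\lambda I(U_t;M)+\E[\cd(U_t,x_t(M))]\geq\underline J.\label{eq:convA}
\end{align}
For each fixed value of $U^n$, we have a priced code for $\Pi'$. Averaging over $U^n$ gives
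\begin{align}
\lambda H(M|U^n)+\sum_{t=1}^n\E[\cd'(U'_t,x'_t(M))]\geq nJ_\lambda(\Pi').\label{eq:convB}
\end{align}
Equations \eqref{eq:split}--\eqref{eq:convB} yield $J_\lambda(\Pi\otimes\Pi')\geq\underline J+J_\lambda(\Pi')$.

\subsection{Achievability}

Take an element of $\mathbb S(\Pi)$, with random vector $S$ and lotteries $x_w=\QQ_{V|W}(\cdot|w)$. By adding a message that is never selected, we may assume that $|\mc W|\geq2$. Subtracting a function of $u$ from $\ce$ changes no best response. We may thus assume that $\ce(u,v_0)=0$ for some $v_0$ and all $u$.

Let $b_u(w)=\ce(u,x_w)$ and $B=\{b_u:u\in\mc U\}$. For symbols $u_1,\ldots,u_j$ and $u_0=u_j$, the sum in \eqref{eq:generic} is
\begin{align*}
\sum_{l=1}^j\big\langle\ce(u_l,\cdot)-\ce(u_{l-1},\cdot),\,x_{w_l}\big\rangle.
\end{align*}
Unless the rows $\ce(u_l,\cdot)$ are all equal, this is a non-constant affine function on $\Delta(\mc V)^{\mc W}$. An arbitrarily small perturbation of the lotteries therefore makes $B$ generic. It leaves $W$ unchanged, because $(U,S)$ takes finitely many values and the minimizer is unique. Its effect on the decoder's cost is arbitrarily small. The values of $S$ are regular, since $U$ and $S$ are independent.

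Let $\Pi'$ be given by Lemma~\ref{lemma:key} for $B$ and the law of $S$, with its decoder cost multiplied by $\lambda$. By (c), $J_\lambda(\Pi')\geq-\lambda\delta$. Consider the code of length one with zero prices, in which message $w$ produces the lottery $x_w$ in $\Pi$ and the output $w$ in $\Pi'$. The encoder selects $W'=f(\theta_{U'}+b_U)$. By (b), the cost in $\Pi'$ is $-\lambda H(W'|U)$. Hence
\begin{align}
J_\lambda(\Pi\otimes\Pi')-J_\lambda(\Pi')&\leq\lambda H(W')+\E[\cd(U,x_{W'})]-\lambda H(W'|U)+\lambda\delta\nonumber\\
&=\lambda I(U;W')+\E[\cd(U,x_{W'})]+\lambda\delta.
\end{align}
By (a), the law of $(U,W')$ tends to that of $(U,W)$ as $\delta\to0$. This establishes \eqref{eq:potential}.

\section{Proof of Lemma~\ref{lemma:key}}\label{sec:key}

\subsection{Construction of the problem}

\subsubsection{The source}
Let $K=[-L,L]^{\mc W}$, with $L$ so large that the interior of $K$ contains the support of $\mu$, the points $-b$ for $b\in B$, and, for each $w$, a vector $\theta$ with $f(\theta+b)=w$ for all $b\in B$. For $z=(z_b)_{b\in B}\in\mc W^B$, let
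\begin{align}
K_z=\big\{\theta\in K:\;(\theta+b)(z_b)\leq(\theta+b)(w)\text{ for all }b\in B,\ w\in\mc W\big\}.
\end{align}
Let $\mc Z$ be the set of $z$ for which this polytope has non-empty interior. We call these polytopes \emph{cells}. They cover $K$, because regular vectors are dense. An interior point $\theta$ of $K_z$ is regular and satisfies $f(\theta+b)=z_b$.

The source symbols are pairs $u=(y,z)$ with $z\in\mc Z$. They form the two sets
\begin{align}
\mc U_0=\{(y,z):y\in K_z,\ \mu(y)>0\},\qquad\mc U_1=\{(y,z):y\text{ is a vertex of }K_z\}.
\end{align}
Each point of the support of $\mu$ lies in exactly one cell, and in its interior. So $\mc U_0$ and $\mc U_1$ are disjoint, and $\mu$ can be seen as a distribution on $\mc U_0$. We let $\PP_U$ be a mixture of $\mu$ and of the uniform distribution on $\mc U_1$. The weight of $\mc U_1$ is positive, at most $\delta$, and so small that $H(U)\leq H(\mu)+\delta/2$.

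We write $U=(Y,Z)$ and $\bar y(z)=\E[Y|Z=z]$, and we denote by $\mc Y$ the range of $Y$. We use three properties.
\begin{enumerate}
\item[(P1)] The covariance matrix $\Sigma_z$ of $Y$ given $Z=z$ is positive definite. Indeed, the vertices of $K_z$ affinely span $\R^{\mc W}$.
\item[(P2)] A function on $\mc U$ that depends only on $y$, and also only on $z$, is constant. Indeed, $K_z\cap K_{z'}$ is obtained from either cell by turning inequalities into equalities. It is a face of both, so cells that meet share a vertex. Since $K$ is connected, any two cells are joined by a chain of cells that meet.
\item[(P3)] Near $-b$ there are exactly $|\mc W|$ cells, and their labels differ only in the coordinate $z_b$. Indeed, by \eqref{eq:generic} with $j=2$, the coordinates of $b'-b$ are distinct for all $b'\in B\setminus\{b\}$.
\end{enumerate}

\subsubsection{The costs}
By (P3), the maps $z\mapsto e_{z_b}$, $b\in B$, and the constant maps $z\mapsto e_w$, $w\in\mc W$, are linearly independent on $\mc Z$. Hence there is $\ell:\mc Z\to\R^{\mc W}$ such that
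\begin{align}
\E[\ell(Z)]=0,\qquad\E\langle\ell(Z),e_{Z_b}\rangle=-H(Z_b)\quad\text{for all }b\in B.\label{eq:ell}
\end{align}
Given parameters $\kappa,\eta>0$, we define, for $u=(y,z)$,
\begin{align}
\cd(u,\cdot)=\ell(z)+\kappa\big(\bar y(z)-y\big),\qquad\ce(u,\cdot)=\theta_u.
\end{align}
For $u\in\mc U_0$ we take $\theta_u=y$. For $u\in\mc U_1$, $\theta_u$ is any interior point of $K_z$ with $\|\theta_u-y\|_\infty<\eta$. Then (a) holds, and $f(\theta_U+b)=Z_b$. The term in $\kappa$ has mean zero whenever the output is a function of $Z$, so \eqref{eq:ell} gives (b).

\subsubsection{The converse bound}
For $g:\mc Z\to\Delta(\mc W)$, let
\begin{align}
\Xi(g)=\max\;\E\langle Y-\tilde Y,g(Z)\rangle,\label{eq:Xi}
\end{align}
where the maximum is over the channels from $U$ to $\tilde Y\in\mc Y$ whose output law is $\PP_Y$. The function $\Xi$ is continuous and non-negative. The condition $\Xi(g)=0$ is the cyclical monotonicity of mechanism design \cite{Rochet87}. We first treat scalar rules.

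\begin{lemma}\label{lemma:scalar}
If $\Xi(g)=0$, then $H(g(Z))+\E\langle\ell(Z),g(Z)\rangle\geq0$, where $H(g(Z))$ is the entropy of the finitely valued random vector $g(Z)$.
\end{lemma}

The cost of a priced code is $\Lambda+\kappa\Gamma$, where
\begin{align}
\Lambda=\frac1n\sum_{t=1}^n\E\langle\ell(Z_t),X_t\rangle,\qquad
\Gamma=\frac1n\sum_{t=1}^n\Gamma_t,\qquad\Gamma_t=\E\langle\bar y(Z_t)-Y_t,X_t\rangle.
\end{align}

\begin{lemma}\label{lemma:block}
Every priced code satisfies $\Gamma\geq-2\eta$. Consider a sequence of encoder costs as above and of priced codes, of arbitrary lengths, along which $\eta\to0$ and $\limsup\Gamma\leq0$. Then $\liminf\big(H(M)/n+\Lambda\big)\geq0$.
\end{lemma}

The two lemmas are proved below. By Lemma~\ref{lemma:block}, there is $\eta_0>0$ such that $\eta\leq\eta_0$ and $\Gamma\leq\eta_0$ imply $H(M)/n+\Lambda\geq-\delta/4$. This $\eta_0$ does not depend on $\kappa$, on $n$, or on the choice of the $\theta_u$. We set
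\begin{align*}
\kappa=(1+\|\ell\|_\infty)/\eta_0,\qquad\eta=\min\{\eta_0,\delta/(8\kappa)\}.
\end{align*}
If $\Gamma>\eta_0$, the cost is non-negative. Otherwise it is at least $-H(M)/n-\delta/4-2\kappa\eta$. In both cases it is at least $-H(M)/n-\delta/2$. Since $H(M)/n\leq H(\mu)+\delta/2$, Lemma~\ref{lemma:priced} gives (c).

\subsection{Proof of Lemma~\ref{lemma:scalar}}

We show that there are $g_0\in\R^{\mc W}$ and $\alpha_b\geq0$ such that
\begin{align}
g(z)=g_0+\sum_{b\in B}\alpha_be_{z_b}\quad\text{for all }z\in\mc Z,\qquad\sum_{b\in B}\alpha_b\leq1.\label{eq:structure}
\end{align}
The argument is the balancing condition of tropical geometry \cite{MS15}, written out for our case.

\subsubsection{A potential}
Since $\Xi(g)=0$, the law $\PP_U$ minimizes $\E\langle Y,g(Z)\rangle$ among the couplings of $\PP_Y$ and $\PP_Z$. By linear programming duality, there are numbers $q(z)$ such that, for every $(y,z)\in\mc U$, the minimum in
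\begin{align*}
\psi(\theta)=\min_{z'\in\mc Z}\big\{\langle\theta,g(z')\rangle+q(z')\big\}
\end{align*}
is attained at $z'=z$ when $\theta=y$. The set where $z$ attains the minimum is convex and contains the vertices of $K_z$. Thus $\psi$ is continuous, concave, and affine with gradient $g(z)$ on $K_z$.

\subsubsection{Jumps along a wall}
For $b\in B$ and each pair $\{w,w'\}$, consider the hyperplane $(\theta+b)(w)=(\theta+b)(w')$. By \eqref{eq:generic} with $j=2$, these hyperplanes are distinct. By \eqref{eq:generic} with $j=3$, three of them whose pairs form a triangle have a common point only if they have the same $b$.

The \emph{wall} $(b,w,w')$ is the set of interior points $\theta$ of $K$ at which $\theta+b$ has exactly two smallest coordinates, $w$ and $w'$. It is convex and relatively open in its hyperplane. At a point of the wall that lies on no other hyperplane, two cells $z,z'$ meet. Their labels differ only in that $z_b=w$ and $z'_b=w'$. By continuity of $\psi$,
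\begin{align}
g(z)-g(z')=\omega\,(e_w-e_{w'})\label{eq:jump}
\end{align}
for some $\omega$, and $\omega\geq0$ by concavity.

We claim that $\omega$ is constant along the wall. Join two such points by a segment in the wall. After moving its endpoints slightly, it avoids all intersections of hyperplanes of codimension three or more in $\R^{\mc W}$. Consider a point where it crosses another hyperplane. The normals of the hyperplanes through this point are pairwise non-parallel and span a plane. If there were three or more, then $\{w,w'\}$ and two other pairs would form a triangle. They would have the same $b$, and $\theta+b$ would have a third smallest coordinate, which is excluded on the wall.

So exactly two hyperplanes pass through the point, and $\psi$ is locally affine on each of the four quadrants. The four jumps of the gradient sum to zero around the point, and the two normals are independent. The value of $\omega$ is therefore the same on both sides of the crossing. We denote it by $\omega_{b,w,w'}$.

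\subsubsection{Conclusion}
The cells near $-b$ are pairwise adjacent along the walls $(b,w,w')$, by (P3). Summing \eqref{eq:jump} around three of them gives $\omega_{b,w,w'}=\omega_{b,w',w''}=\omega_{b,w'',w}$. Hence $\omega_{b,w,w'}=\alpha_b$ depends only on $b$.

The vector $g(z)-\sum_b\alpha_be_{z_b}$ does not change across any wall. Any two cells are joined by a segment in the interior of $K$ that crosses one hyperplane at a time, so this vector is a constant $g_0$. Comparing the cells $(w,\ldots,w)$ and $(w',\ldots,w')$ shows that $\sum_b\alpha_b$ is a difference of two probabilities. This proves \eqref{eq:structure}.

Take interior points $\theta\in K_z$ and $\theta'\in K_{z'}$. Whenever $z_b\neq z'_b$, we have $\langle\theta-\theta',e_{z_b}-e_{z'_b}\rangle<0$. By \eqref{eq:structure}, $g(z)=g(z')$ then implies $z_b=z'_b$ for all $b$ with $\alpha_b>0$. So $g(Z)$ determines each such $Z_b$, and by \eqref{eq:ell},
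\begin{align*}
H(g(Z))\geq\sum_b\alpha_bH(Z_b)=-\E\langle\ell(Z),g(Z)\rangle,
\end{align*}
which is the inequality of Lemma~\ref{lemma:scalar}.

\subsection{Proof of Lemma~\ref{lemma:block}}

Given $U^n$, we draw the outputs $V_t$ independently with laws $X_t$. For $T\subset\{1,\ldots,n\}$, we write $V_T=(V_t)_{t\in T}$, and $T^c$ for the complement. The notation $o(n)$ stands for $n$ times a quantity that tends to zero along the sequence of codes, uniformly in $T$. The lengths $n$ need not grow.

\subsubsection{The incentive inequality}
Let $\tilde Y^n\in\mc Y^n$ be any sequence jointly distributed with $U^n$. We claim that
\begin{align}
\sum_{t=1}^n\E\langle Y_t-\tilde Y_t,X_t\rangle\leq2\eta n+2L\sqrt{n\,D\big(\PP_{\tilde Y^n}\big\|\PP_Y^{\otimes n}\big)}.\label{eq:incentive}
\end{align}
Let $\Phi(y^n)=\min_m\{p(m)+\sum_t\langle y_t,x_t(m)\rangle\}$. Since $M$ minimizes \eqref{eq:priced} and $\|\theta_u-y\|_\infty\leq\eta$,
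\begin{align*}
p(M)+\sum_t\langle Y_t,X_t\rangle\leq\Phi(Y^n)+2\eta n,\qquad p(M)+\sum_t\langle\tilde Y_t,X_t\rangle\geq\Phi(\tilde Y^n).
\end{align*}
The left-hand side of \eqref{eq:incentive} is thus at most $2\eta n+\E\Phi(Y^n)-\E\Phi(\tilde Y^n)$. The function $\Phi$ is $2L$-Lipschitz for the Hamming distance. Marton's inequality \cite{Marton86} implies that any law $Q$ and any product law $P$ on $\mc Y^n$ admit a coupling with expected Hamming distance at most $\sqrt{nD(Q\|P)}$. This gives \eqref{eq:incentive}.

As a first use, redraw $\tilde Y_t$ independently from $\PP_{Y|Z}(\cdot|Z_t)$ for $t\in T$, and keep $\tilde Y_t=Y_t$ elsewhere. The divergence is zero, so $\sum_{t\in T}\Gamma_t\geq-2\eta n$. In particular $\Gamma\geq-2\eta$, which is the first assertion of the lemma. The same bound for $T^c$ gives
\begin{align}
\sum_{t\in T}\Gamma_t\leq n(\Gamma+2\eta)\qquad\text{for all }T.\label{eq:GammaT}
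\end{align}

\subsubsection{Two conditional informations are small}
We show that
\begin{align}
I(M;V_T|F)=o(n)\qquad\text{for }F=Z^n\text{ and for }F=(Z_T,Y_{T^c}).\label{eq:twoF}
\end{align}
For $t\in T$, let $\hat X_t=\E[X_t\,|\,F,(V_s)_{s\in T,s<t}]$. This is also the conditional law of $V_t$. Given $(U^n,V^n)$, we draw the $\tilde Y_t$, $t\in T$, independently with probabilities
\begin{align}
\PP_{Y|Z}(y|Z_t)\Big(1+\frac1{4L}\big\langle\bar y(Z_t)-y,\;e_{V_t}-\hat X_t\big\rangle\Big).\label{eq:tilt}
\end{align}
These numbers are non-negative and sum to one. For $t\notin T$, we redraw $\tilde Y_t$ independently from $\PP_{Y|Z}(\cdot|Z_t)$ if $F=Z^n$, and we keep $\tilde Y_t=Y_t$ in the other case.

The expression \eqref{eq:tilt} is a function of $F$ and $(V_s)_{s\in T,s\leq t}$. Its conditional mean given $F$ and $(V_s)_{s\in T,s<t}$ is $\PP_{Y|Z}(y|Z_t)$. We integrate the product of these expressions, starting from the last index of $T$. This shows that $\tilde Y_T$ has the law $\prod_{t\in T}\PP_{Y|Z}(\cdot|Z_t)$ given $F$. In both cases, $\tilde Y^n$ therefore has the law $\PP_Y^{\otimes n}$.

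For $t\in T$, the mean of $\bar y(Z_t)-\tilde Y_t$ given $(U^n,V^n)$ is $\frac1{4L}\Sigma_{Z_t}(e_{V_t}-\hat X_t)$. Moreover $\E[e_{V_t}|U^n]=X_t$, and $X_t-\hat X_t$ is orthogonal to $\Sigma_{Z_t}\hat X_t$ in expectation. Hence
\begin{align}
\E\langle Y_t-\tilde Y_t,X_t\rangle=-\Gamma_t+\frac1{4L}\E\big\langle\Sigma_{Z_t}(X_t-\hat X_t),X_t-\hat X_t\big\rangle.
\end{align}
For $t\notin T$, the left-hand side is $-\Gamma_t$ in the first case and zero in the second. By \eqref{eq:incentive} and \eqref{eq:GammaT},
\begin{align}
\frac1{4L}\sum_{t\in T}\E\big\langle\Sigma_{Z_t}(X_t-\hat X_t),X_t-\hat X_t\big\rangle\leq n(\Gamma+4\eta).
\end{align}
By (P1), $\sum_{t\in T}\E\|X_t-\hat X_t\|_2^2=o(n)$. Let $h(x)$ be the entropy of a lottery $x$. The chain rule gives $I(M;V_T|F)=\sum_{t\in T}\E[h(\hat X_t)-h(X_t)]$. Since $h$ is uniformly continuous, \eqref{eq:twoF} follows.

\subsubsection{Removing the other positions}
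By (P2), $Y$ and $Z$ have no common part in the sense of G\'acs and K\"orner \cite{GK73}. We use this in the following form. For every $\zeta>0$ there is $c_\zeta$ such that, for all $j$ and every finitely valued $A$,
\begin{align}
I(U^j;A)\leq\zeta j+c_\zeta\big(I(U^j;A|Y^j)+I(U^j;A|Z^j)\big).\label{eq:GK}
\end{align}
To see this, for $\nu\in\Delta(\mc U)$ let
\begin{align*}
\chi(\nu)=2D(\nu\|\PP_U)-D(\nu_Y\|\PP_Y)-D(\nu_Z\|\PP_Z).
\end{align*}
This function is continuous and non-negative. It vanishes only if $\nu/\PP_U$ depends only on $y$ and also only on $z$, that is, only if $\nu=\PP_U$. By compactness, $D(\nu\|\PP_U)\leq\zeta+c_\zeta\chi(\nu)$ for some $c_\zeta$. Averaging over the posteriors of $U$ gives \eqref{eq:GK} for $j=1$. We apply this case to $U_t$ and $(A,U^{t-1})$, and we sum over $t$, using
\begin{align*}
I(U_t;A,U^{t-1}|Y_t)\leq I(U_t;A,U^{t-1},Y_{t+1}^j|Y_t)=I(U_t;A|U^{t-1},Y^j)
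\end{align*}
and the same inequality for $Z$. This proves \eqref{eq:GK}.

Let $A_T=(Z_T,V_T)$. Since $Z_T$ is independent of $U_{T^c}$, and $V_T$ depends on $U^n$ only through $M$, \eqref{eq:twoF} shows that $I(U_{T^c};A_T|Y_{T^c})$ and $I(U_{T^c};A_T|Z_{T^c})$ are $o(n)$. By \eqref{eq:GK}, $I(U_{T^c};A_T)=o(n)$. Therefore
\begin{align}
I(M;V_T|Z_T)\leq I(Z_{T^c};V_T|Z_T)+I(M;V_T|Z^n)=o(n).\label{eq:local}
\end{align}

\subsubsection{Side information of vanishing rate}
We now condition on a sparse random set of positions, a device used for instance in \cite{Montanari08}. By \eqref{eq:local}, $\beta=\max_TI(M;V_T|Z_T)/n$ tends to zero. Choose $\gamma\in(0,1)$ with $\gamma\to0$ and $\beta/\gamma\to0$. For $t\notin T$, let
\begin{align*}
\iota_t(T)=I(M;V_t|Z_t,A_T)=H(V_t|Z_t,A_T)-H(V_t|M).
\end{align*}
By the chain rule, and since conditioning reduces entropy, every $T$ satisfies
\begin{align*}
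\sum_{t\in T}\iota_t(T\setminus\{t\})\leq I(M;V_T|Z_T)\leq\beta n.
\end{align*}
Let $T$ contain each position independently with probability $\gamma$. The set $T\setminus\{t\}$ is independent of the event $t\in T$, so $\gamma\sum_t\E[\iota_t(T\setminus\{t\})]\leq\beta n$. It follows that
\begin{align*}
\E\Big[|T|+\sum_{t\notin T}\iota_t(T)\Big]\leq(\gamma+\beta/\gamma)\,n=o(n).
\end{align*}
We fix a set $T$ that satisfies this bound, and we let $A=A_T$. For each $t$, define the random rule $G_t:\mc Z\to\Delta(\mc W)$ by $G_t(z)=\E[X_t|Z_t=z,A]$, with an arbitrary value when the conditioning event has probability zero. It is a function of $A$. For $t\notin T$, we have $\iota_t(T)=\E\,D(X_t\|G_t(Z_t))$. By Pinsker's inequality,
\begin{align}
H(A)=o(n),\qquad\sum_{t=1}^n\E\|X_t-G_t(Z_t)\|_1=o(n).\label{eq:predict}
\end{align}

\subsubsection{Passage to a single letter}
Let $(U,X,G)=(U_t,X_t,G_t)$, where $t$ is uniform on $\{1,\ldots,n\}$ and independent of everything else. Since the source is i.i.d.,
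\begin{align}
I(U;G)\leq\frac{H(A)}n\to0,\qquad I(U;X,G)\leq\frac{H(M)+H(A)}n.\label{eq:single}
\end{align}
We use \eqref{eq:incentive} a last time. Independently for each $t$, obtain $\tilde Y_t$ from $U_t$ through a channel that attains the maximum in \eqref{eq:Xi} for $G_t$. For each value of $A$, this product channel maps $\PP_U^{\otimes n}$ to $\PP_Y^{\otimes n}$. By convexity and data processing,
\begin{align*}
D\big(\PP_{\tilde Y^n}\big\|\PP_Y^{\otimes n}\big)\leq I(U^n;A)=o(n).
\end{align*}
The right-hand side of \eqref{eq:incentive} is thus $o(n)$. In the left-hand side, \eqref{eq:predict} allows us to replace $X_t$ by $G_t(Z_t)$. By \eqref{eq:single} and Pinsker's inequality, we may then replace the law of $(U,G)$ by the product of its marginals. Each replacement costs $o(n)$, and the result is $n\,\E[\Xi(G)]$. Hence $\E[\Xi(G)]\to0$.

Take a subsequence along which $H(M)/n+\Lambda$ tends to its lower limit, and along which the law of $(U,X,G)$ converges weakly on the compact set $\mc U\times\Delta(\mc W)\times\Delta(\mc W)^{\mc Z}$. Relative entropy, and hence mutual information, is lower semicontinuous for weak convergence \cite{Posner75}. Under the limit law, $U$ is therefore independent of $G$. Moreover $X=G(Z)$ and $\Xi(G)=0$ almost surely. If $\pi$ denotes the limit law of $G$, then under the limit law $I(U;X,G)=\int H(g(Z))\,\pi(dg)$. By \eqref{eq:single} and Lemma~\ref{lemma:scalar},
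\begin{align}
\liminf\Big(\frac{H(M)}n+\Lambda\Big)\geq\int\Big(H(g(Z))+\E\langle\ell(Z),g(Z)\rangle\Big)\,\pi(dg)\geq0.
\end{align}
Lemma~\ref{lemma:block} is proved, and with it Lemma~\ref{lemma:key}.

\end{document}
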